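# The Effective Horizon of Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far gap-dependent regret bounds can be improved in episodic Markov decision processes with heavy-tailed losses (HTMDPs). Let the $\alpha$-th moments be at most $\sigma^\alpha$, and put $q=\alpha/(\alpha-1)$. The best known Best-of-Both-Worlds (BoBW) guarantee charges $H^q\sigma^q\Delta^{1-q}\log T$ to each gap $\Delta$, where $H$ is the horizon. For $\alpha<2$, we prove that the optimal exponent of $H$ is $q$ if the losses within an episode may be dependent, and $q-1$ if they are independent. Both exponents are worst cases of a formula that applies to every transition kernel. We define an effective horizon $\kappa(s)$ for each state and show that a small gap at $s$ forces regret $(c\sigma\kappa(s))^q\Delta^{1-q}$. For deterministic kernels, the lower bound has an additional factor $\log T$. Conversely, a BoBW algorithm that does not know the kernel pays $(C\sigma\kappa(s))^q\Delta^{1-q}\log T$ per gap, plus terms of lower order in $1/\Delta$. The constants $c,C$ are universal.

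## 1 Introduction

In an HTMDP, each loss has a bounded moment of order $\alpha\in(1,2]$ and may have infinite variance. Chen, Liu, Huang, Du and Huang (2026) gave the first BoBW algorithms for this model. Their regret is $\widetilde O(T^{1/\alpha})$ against an adversary. In stochastic environments, its leading term is
$$\mathrm{poly}(H,S,A)\,\sigma^q\,\omega_\Delta\,\mathrm{polylog}(T),\qquad \omega_\Delta=\sum_{s}\sum_{a\ne\pi^\star(s)}\Delta(s,a)^{1-q}.$$
They establish tightness through a reduction from bandits and leave the polynomial open. Zhao, Ito, Kong, Zuo and Tan (2026) reduced it to $H^q$.

The degree $q$ diverges as $\alpha\to1$. At $\alpha=1.1$, the remaining factor is $H^{11}$, and a bandit lower bound cannot tell whether any of it is needed.

**Challenges.** *i)* An action can change all later visitation probabilities. The cost of evaluating it depends on how often other trajectories sample the affected states. *ii)* A marginal moment condition allows outliers at different steps to coincide. A sharp lower bound must find the coupling that is hardest to notice along a random trajectory. *iii)* A matching learner must exploit this structure while its policy changes and the kernel is unknown. We ask:

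> ***What is the smallest coefficient that a gap can carry in a given HTMDP?***

**Our Contributions.** We answer with an explicit quantity $\kappa_r(s)\in[1,H^{1/r}]$, where $r=1$ stands for dependent losses and $r=\alpha$ for independent losses.

- We prove a lower bound in terms of $\kappa_r(s)$ for every kernel and every reachable state (Theorem 4.1).
- We give a BoBW algorithm with the same coefficient, for unknown transitions and losses of either sign (Theorem 5.1). It improves the best known leading term by a factor of at least $H$ for independent losses, and by up to $H^q$ on favorable kernels in either model.
- We deduce the optimal horizon exponents for $\alpha<2$ (Corollary 4.2). We also show that the saving from independence requires knowing it in advance (Corollary 4.3).

| Result | Coefficient of $\sigma^q\Delta(s,a)^{1-q}$ |
|---|---|
| Chen et al. (2026), unknown kernel | $H^{q+1}S^3A^{3-1/\alpha}\log^2T$ |
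| Zhao et al. (2026), unknown kernel | $H^q\log T$ |
| **Upper bound, unknown kernel** | $(C\kappa_r(s))^q\log T$ |
| **Lower bound, every known kernel** | $(c\kappa_r(s))^q$ |
| **Lower bound, every known deterministic kernel** | $(c\kappa_r(s))^q\log T$ |

## 2 Related Works

**Heavy-Tailed Bandits and MDPs.** Bubeck et al. (2013) proved bandit lower bounds by shifting a mean through a rare outlier, a device we reuse. Zhuang and Sui (2021) studied minimax regret in stochastic HTMDPs. The closest works are Chen et al. (2026) and Zhao et al. (2026). The latter allows dependent losses and removes the sign condition of the former. To our knowledge, no earlier gap-dependent lower bound for HTMDPs identifies the horizon exponent.

**BoBW Policy Optimization.** Luo et al. (2021) combine local learners with bonuses that are propagated through the MDP. Dann et al. (2023) obtain BoBW guarantees in this framework. We follow them, and take the clipped advantage, its compensating bonus and the form of the learning rate from Zhao et al. (2026). Our estimator is a smoothed version of the shifted loss of Jin et al. (2021) and Chen et al. (2026), written with hindsight weights in the spirit of Harutyunyan et al. (2019). The new ingredient is a sharp bound on its moments that survives estimation of the kernel.

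**Dependence Between Coordinates.** In light-tailed semi-bandits, dependence can cost a factor equal to the number of chosen items (Kveton et al., 2015; Degenne and Perchet, 2016). Our worst-case kernel is the parallel-path graph from that literature. A light-tailed learner can adapt to the covariance (Perrault et al., 2020). Corollary 4.3 rules out the analogous adaptation here.

## 3 Preliminaries

**Notations.** We write $q=\alpha/(\alpha-1)\ge2$, so that $q/\alpha=q-1$. The letters $c,C$ denote positive universal constants that may change between occurrences. The degree and coefficients of $\mathrm{poly}=\mathrm{poly}(H,S,A)$ do not depend on $\alpha$.

### 3.1 Episodic MDPs and Two Models of Dependence

The MDP has $S$ states in $H$ layers, $A\ge2$ actions, an initial state $s_1$ and a kernel $P$. In episode $t\le T$, the learner picks a Markov policy $\pi_t$. It observes a trajectory $\tau=(e_1,\dots,e_H)$ of state-action pairs and the losses $\ell_t(e_h)$.

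The environment chooses the law of the table $\ell_t$ from the history $\mathcal F_{t-1}$. Given that history, the table is independent of the trajectory, and $\mathbb E_t|\ell_t(e)|^\alpha\le\sigma^\alpha$ for all $e$. Here $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$, and the learner knows $\alpha,\sigma$. We distinguish two models.

- In **model $r=\alpha$**, the entries of $\ell_t$ are independent given $\mathcal F_{t-1}$. This is the protocol of Chen et al. (2026) with a fresh draw at every step.
- In **model $r=1$**, they may be arbitrarily dependent, as in Zhao et al. (2026).

Let $\rho^\pi$ be the occupancy measure of $\pi$, and let $\mu_t=\mathbb E_t\ell_t$. The regret against a deterministic policy $\pi^\star$ and the expected visit counts are
$$\mathrm{Reg}_T(\pi^\star)=\mathbb E\sum_{t}\langle\rho^{\pi_t}-\rho^{\pi^\star},\mu_t\rangle,\qquad N(s,a)=\mathbb E\sum_t\rho^{\pi_t}(s,a).$$

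### 3.2 Regimes

The *adversarial* regime imposes nothing further. The *self-bounding* regime requires
$$\mathrm{Reg}_T(\pi^\star)\ge\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)N(s,a)-C_{\rm sb}$$
for positive gaps with minimum $\Delta_{\min}$. A *stochastic* instance has i.i.d. tables and a unique optimal action at each state. It satisfies the constraint with equality, for $C_{\rm sb}=0$ and $\Delta=Q^\star-V^\star$.

### 3.3 The Effective Horizon

For a function $v$ on pairs, write $v(\tau)=(v(e_1),\dots,v(e_H))\in\mathbb R^H$.

**Definition 3.1 (Effective Horizon).** A *switch at $s$* is an ordered pair of deterministic policies $\pi,\pi'$ that differ exactly at $s$ and reach $s$ with probability $m>0$. Let $\mathbb E_\circ$ refer to the policy that tosses a fair coin between them at $s$. With $0/0=0$, put
$$w=\frac{\rho^{\pi'}-\rho^\pi}{\rho^{\pi'}+\rho^\pi},\qquad w^+=\mathbf 1\{w=1\},\qquad [v]_r=\Big(\frac1m\,\mathbb E_\circ\|v(\tau)\|_r^\alpha\Big)^{1/\alpha}.$$
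Maximizing over switches at $s$, define
$$\kappa_r(s)=\max\,[w]_r,\qquad \kappa_r^+(s)=\max\,[w^+]_r.$$
For unreachable $s$, set $\kappa_r(s)=1$.

The number $|w(e)|$ measures how much a visit to $e$ reveals about the coin. Thus $\kappa_r(s)$ measures how long one decision remains visible. Its variant $\kappa_r^+(s)$ counts only pairs that $\pi$ never visits.

The pairs at $s$ give $[w]_r\ge1$ and $[w^+]_r^\alpha\ge1/2$. In every layer, $\mathbb E_\circ|w(e_h)|^\alpha\le\mathbb E_\circ|w(e_h)|\le m$. Summing over layers, with Minkowski's inequality when $r=1$, gives $\kappa_r(s)\le H^{1/r}$.

**Examples.**

- If $P$ is deterministic, then $\kappa_r(s)=j^{1/r}$, where $j$ is the largest number of steps at which the two paths of a switch differ. Moreover, $\kappa_r^+(s)\ge\kappa_r(s)/2$.
- In the *two-corridor kernel*, the two actions at $s_1$ lead into disjoint chains. Here $j=H$ at $s_1$.
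- If any two rows of $P$ in one layer are within total variation distance $1-1/t_{\rm mix}$, the layer bounds decay geometrically. Then $\kappa_r(s)\le2t_{\rm mix}^{1/r}$ for every $H$.

## 4 HTMDPs with Known Transitions: Lower Bounds

### 4.1 Results

**Theorem 4.1 (Lower Bound for Every Kernel).** Fix $P$, $r\in\{1,\alpha\}$, a reachable state $s$, and $0<\Delta\le\sigma/(24H^2)$. Let $\kappa$ be either $\kappa_r(s)$ or $\kappa^+_r(s)$. Let $m$ belong to a maximizing switch, and put $n=(\sigma\kappa/(8\Delta))^q$.

There are two stochastic instances in model $r$, the first with deterministic losses. Each has one gap $\Delta$, located at $s$, and all other gaps at least $\sigma/4$. For every learner, the regrets $R_0,R_1$ on these instances satisfy the following.

**1.** For the choice $\kappa=\kappa_r(s)$ and every $T\ge n/m$,
$$\max(R_0,R_1)\ge c\,n\Delta=c\,(\sigma\kappa_r(s)/8)^q\Delta^{1-q}.$$

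**2.** For the choice $\kappa=\kappa_r^+(s)$ and every $T$,
$$R_0+R_1\ge\frac{Tm\Delta}{4}\exp\Big(-\frac{5R_0}{n\Delta}\Big),\qquad \max(R_0,R_1)\ge\frac{n\Delta}{13}\log\Big(1+\frac{Tm}{n}\Big).$$

Together with Theorem 5.1, this determines the polynomial in the leading term.

**Corollary 4.2 (Optimal Horizon Exponent).** Fix $\alpha<2$. Let $K_r(H)$ be the infimum of those $K$ for which some algorithm and some function $F$ guarantee
$$\mathrm{Reg}_T\le K\sigma^q\omega_\Delta\log T+F(H,S,A)\,\frac{\sigma^2\log^2T}{\Delta_{\min}}$$
on all $H$-layer stochastic instances of model $r$, for all $T\ge HSA$. Whether or not the kernel is known,
$$c^qH^{q}\le K_1(H)\le C^qH^{q},\qquad c^qH^{q-1}\le K_\alpha(H)\le C^qH^{q-1}.$$

**Corollary 4.3 (Independence Cannot Be Learned).** On the two-corridor kernel, let $0<\Delta\le\sigma/(24H^2)$. There is an instance with deterministic, hence independent, losses and smallest gap $\Delta$ with the following property. If a learner has regret $R_0\le KH^{q-1}\sigma^q\Delta^{1-q}\log T$ on it, then its regret on some stochastic instance with dependent losses is at least
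$$\tfrac{\Delta}{4}\,T^{\,1-5\cdot16^qK/H}-R_0.$$

### 4.2 Challenges and Core Technical Insight

Take $\sigma=1$. An outlier of probability $u^q$ can move a mean by about $u$. Suppose each pair $e$ is moved by $u(e)$ in this way. Independent outliers are seen with probability about $\sum_hu(e_h)^q$ per episode. If they are all triggered by one uniform variable, that probability falls to $\max_hu(e_h)^q$.

We therefore need shifts that have a large effect on the value and a small maximum along the trajectory. The next lemma provides them. Its proof is the classical argument of Rota (1962).

**Lemma 4.4 (Maximal Inequality).** Let $e_1,\dots,e_H$ be a Markov chain. For random variables $Y,X_1,\dots,X_H$ on the same space and $r\in\{1,\alpha\}$,
$$\Big\|\max_h|\mathbb E[Y\mid e_h]|\Big\|_{L^q}\le4\|Y\|_{L^q},\qquad \mathbb E\big\|(\mathbb E[X_h\mid e_h])_h\big\|_r^\alpha\le16\,\mathbb E\|(X_h)_h\|_r^\alpha.$$

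The first inequality hides the outliers in the lower bound. The second, which is its dual when $r=1$, controls the estimator in the upper bound. Appendix A proves the results of this section.

## 5 HTMDPs with Unknown Transitions: A Matching Algorithm

### 5.1 Algorithm

Divide all losses by $\sigma$. For a kernel, a policy $\pi$ and a pair $(s,a)$, write $p=\pi(a|s)$ and define
$$\zeta=\mathbf 1\{(s,a)\text{ visited}\}-p\,\mathbf 1\{s\text{ visited}\},\qquad g(s,a)=\mathbb E\zeta^2=\rho^\pi(s)p(1-p).$$
The *hindsight weight* is $z_{s,a}(e)=\mathbb E[\zeta\mid e\text{ visited}]$, with value zero if $e$ is never visited. Its moments are controlled by the effective horizon.

**Lemma 5.0 (From Switches to All Policies).** For every Markov policy, $\mathbb E\|z_{s,a}(\tau)\|_r^\alpha\le32\,\kappa_r(s)^\alpha g(s,a)$.

**Confidence Sets.** Write $D^2_{\rm H}(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Let $n_t(e)$ count the visits to $e$ before episode $t$. Let $\hat P_t$ be the empirical kernel, with arbitrary rows at unvisited pairs. Put
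$$\iota=\log\big(SAT^2(T+1)^S\big),\qquad c_t(e)=\min\{2,\iota/n_t(e)\},$$
$$\mathcal P_t=\{P':D_{\rm H}^2(P'(\cdot|e),\hat P_t(\cdot|e))\le c_t(e)\text{ for all }e\}.$$
If $P$ is known, take $\hat P_t=P$ and $c_t=0$.

**Rates, Thresholds and Bonuses.** Given a candidate policy $\pi$, hats denote quantities computed under $(\hat P_t,\pi)$. Define
$$\epsilon=H\langle\hat\rho,c_t\rangle,\qquad \delta=T^{-2}+H^4\epsilon,\qquad \bar x(s)=\hat\rho(s)+\delta,\qquad \bar g(s,a)=\hat g(s,a)+\delta,$$
$$k(s)=1+\max_a\frac{\hat{\mathbb E}\|\hat z_{s,a}(\tau)\|_r^\alpha}{\bar g(s,a)},\qquad \beta(s)^\alpha=\beta_{t-1}(s)^\alpha+k(s)\bar x(s)^{1-\alpha},\qquad M(s,a)=\frac{\beta(s)}{2q\,p^{1/q}}.$$
Let $\chi=\mathbf 1\{r=\alpha\}$, and let $\Psi(\mathbf p)=\alpha(\sum_ap_a^{1/\alpha}-1)$ be the Tsallis entropy. Suppressing arguments, put
$$d(s,a)=64\Big[k(1-p)^\alpha(\bar gM)^{1-\alpha}+\frac{\chi H^2(1-p)^2}{\bar gM}+H(1-p)\sqrt{\delta/\bar g}\Big],\tag{1}$$
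$$b(s,a)=d(s,a)+2\sum_{a'}\pi(a'|s)d(s,a')+(\beta(s)-\beta_{t-1}(s))\Psi(\pi(\cdot|s)).$$
Finally, with $B=0$ at the terminal state,
$$B(s,a)=b(s,a)+\max_{P'\in\mathcal P_t}\sum_{s'}P'(s'|s,a)B(s'),\qquad B(s)=\sum_a\pi(a|s)B(s,a).$$
A subscript $t$ means evaluation at $\pi=\pi_t$.

> **Algorithm 1: `HT-FTRL-HW` (hindsight weights)**
>
> **Input:** $\alpha,\sigma,r,T$. Set $\beta_0\equiv1$. For $t=1,\dots,T$:
>
> 1. Choose $\pi_t$ such that, at every state,
> $$\pi_t(\cdot|s)=\arg\min_{\mathbf p}\Big\langle\mathbf p,\sum_{j<t}\widetilde Y_j(s,\cdot)-\sum_{j\le t}B_j(s,\cdot)\Big\rangle-\beta_t(s)\Psi(\mathbf p).$$
> 2. Play $\pi_t$. For all $(s,a)$, compute
> $$Y_t(s,a)=\frac{1-\pi_t(a|s)}{\bar g_t(s,a)}\sum_h\hat z_{s,a}(e_h)\,\ell_t(e_h).$$
> 3. Clip $Y_t(s,a)$ to $[-M_t(s,a),M_t(s,a)]$ to obtain $\widetilde Y_t(s,a)$.

Line 1 minimizes over the simplex. It is a fixed-point equation, because $B_t$ and $\beta_t$ depend on $\pi_t$. Appendix B.4 shows that a solution exists. Including the current bonus in the objective removes its stability cost. We make no claim of computational efficiency.

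### 5.2 Main Result

**Theorem 5.1 (BoBW Guarantee).** Let $T\ge HSA$. Put $\Lambda=\log^2T$, or $\Lambda=\log T$ if $P$ is known. In model $r$, for every deterministic $\pi^\star$, Algorithm 1 satisfies
$$\mathrm{Reg}_T(\pi^\star)\le C\sigma(\log T)^{1/q}\sum_s\kappa_r(s)\sum_{a\ne\pi^\star(s)}N(s,a)^{1/\alpha}+q\,\mathrm{poly}\cdot\sigma\big(\sqrt{N_\star\Lambda}+\Lambda\big),\tag{2}$$
where $N_\star=\sum_s\sum_{a\ne\pi^\star(s)}N(s,a)$. This has two consequences.

**1. Adversarial Regime:**
$$\mathrm{Reg}_T(\pi^\star)\le C\sigma\max_s\kappa_r(s)\,(HT)^{1/\alpha}(SA\log T)^{1/q}+\widetilde O(q\,\mathrm{poly}\cdot\sigma\sqrt T).$$

**2. Self-Bounding Regime:**
$$\mathrm{Reg}_T(\pi^\star)=O\big(W+C_{\rm sb}^{1/\alpha}W^{1/q}+U+\sqrt{C_{\rm sb}U}\big),$$
where
$$W=\sum_s\sum_{a\ne\pi^\star(s)}(C\sigma\kappa_r(s))^q\Delta(s,a)^{1-q}\log T,\qquad U=q^2\,\mathrm{poly}\cdot\Big(\sigma+\frac{\sigma^2}{\Delta_{\min}}\Big)\Lambda.$$

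If $P$ is known and $r=1$, the term $\sqrt{N_\star\Lambda}$ in (2) can be omitted.

**Remark 5.2 (Tightness).** For $\alpha<2$, the term $U$ has lower order in $1/\Delta_{\min}$ than $W$. The weight of each reachable state is therefore optimal up to $C^q\log T$. It is optimal up to $C^q$ whenever $\kappa_r^+(s)\ge c\kappa_r(s)$, which includes all deterministic kernels. The same holds at $\alpha=2$ when $P$ is known and $r=1$. Appendix A.4 shows that $\kappa_r(s)$ is also necessary in the term containing $C_{\rm sb}$. These statements concern one state at a time, and we do not claim that the entire sum $W$ is necessary on every instance.

## 6 Conclusion

With infinite variance, the coefficient of a gap is governed by how long one decision remains visible in the trajectory. Its worst case is $H^{\alpha/(\alpha-1)}$ for dependent losses, which proves the exponent of Zhao et al. (2026) optimal. For independent losses, its worst case is $H^{1/(\alpha-1)}$. Knowing the kernel changes neither exponent. The logarithmic gap for general kernels, an efficient implementation, and the remaining cases at $\alpha=2$ are left open.

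## Appendix A: Proofs of the Lower Bounds

By scaling, we take $\sigma=1$ in both appendices.

### A.1 Proof of Lemma 4.4

We may assume $Y\ge0$. Let $Y_h=\mathbb E[Y\mid e_1,\dots,e_h]$ and $Y^*=\max_hY_h$. The past and the future are independent given $e_h$, so
$$\mathbb E[Y\mid e_h]=\mathbb E[Y_h\mid e_h,\dots,e_H]\le\mathbb E[Y^*\mid e_h,\dots,e_H].$$
Apply Doob's $L^q$ inequality to the reversed martingale on the right, and then to $(Y_h)$. Each application costs a factor $q/(q-1)=\alpha\le2$. This proves the first claim.

For $r=\alpha$, the second claim follows from Jensen's inequality. For $r=1$ and any $Y\ge0$,
$$\mathbb E\Big[Y\sum_h|\mathbb E[X_h\mid e_h]|\Big]\le\mathbb E\sum_h|X_h|\,\mathbb E[Y\mid e_h]\le4\|Y\|_{L^q}\Big\|\sum_h|X_h|\Big\|_{L^\alpha}.$$
Duality and $4^\alpha\le16$ finish the proof. ∎

### A.2 The Two Instances

Fix a maximizing switch $(\pi,\pi')$, and let $a'=\pi'(s)$. Take $v=w$ in part 1 of Theorem 4.1 and $v=w^+$ in part 2. In both cases, $[v]_r=\kappa$ and $w\,\mathrm{sgn}(v)=|v|$.

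Call a pair *bad* if neither policy selects its action at its state. Call a trajectory *good* if it contains no bad pair.

**Instance 0** has deterministic loss $0$ on the actions of $\pi$, loss $\Delta$ on $(s,a')$, and loss $1/2$ on bad pairs. The policy $\pi$ is optimal, and the gaps equal the losses.

Put $\lambda=2\Delta/\kappa^\alpha$ and $Z=\|v(\tau)\|_1$. Set $u(e)=0$ where $v(e)=0$, and otherwise
$$u(e)=\begin{cases}\lambda|v(e)|^{\alpha-1},&r=\alpha,\\ \lambda\,\mathbb E_\circ[Z^{\alpha-1}\mid e\text{ visited}],&r=1.\end{cases}$$
In both models,
$$\mathbb E_\circ\sum_h|v(e_h)|u(e_h)=\lambda m\kappa^\alpha=2m\Delta.\tag{3}$$
Since $\kappa^\alpha\ge1/2$, we have $\lambda\le4\Delta$ and $\lambda\le4\Delta/\kappa$. In particular, $u\le4H\Delta<1$.

**Instance 1** subtracts $\frac12\mathrm{sgn}(v(e))\,u(e)^{1-q}\xi(e)$ from the loss of each pair with $u(e)>0$. Here $\xi(e)$ is Bernoulli with mean $u(e)^q$. For $r=\alpha$, these variables are independent. For $r=1$, they are $\xi(e)=\mathbf 1\{\theta\le u(e)^q\}$, with one uniform $\theta\in[0,1]$ drawn per episode.

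The subtracted variable has $L^\alpha$ norm $1/2$, so the moment condition holds. Its mean is $\frac12\mathrm{sgn}(v(e))u(e)$. By (3), in instance 1,
$$V^{\pi'}(s_1)-V^\pi(s_1)=m\Delta-2m\Delta=-m\Delta.$$
Hence the action $\pi(s)$ has advantage $\Delta$ relative to $\pi'$. Also, $|V^{\pi'}|\le\Delta+2H^2\Delta\le1/8$ at every state, so each bad pair has advantage at least $1/4$. Thus $\pi'$ is optimal, with the stated gaps.

Let $\eta(\tau)$ be the probability that $\xi=1$ somewhere on $\tau$.

- For $r=\alpha$, we have $\eta(\tau)\le\lambda^q\|v(\tau)\|_\alpha^\alpha$.
- For $r=1$, we have $\eta(\tau)=\max_hu(e_h)^q$. Lemma 4.4 gives $\mathbb E_\circ\eta\le(4\lambda)^q\,\mathbb E_\circ Z^\alpha$.

In either model,
$$\mathbb E_\circ\eta\le(4\lambda)^qm\kappa^\alpha=\frac mn,\qquad \max_\tau\eta(\tau)\le H^2\lambda^q\le\min\Big\{\frac12,\frac1{24n\Delta}\Big\}.\tag{4}$$

### A.3 Proof of Theorem 4.1

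Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction. Given a trajectory, instance 1 reproduces the losses of instance 0 with probability $1-\eta$. The chain rule and (4) give
$$\mathrm{KL}:=\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0\sum_t-\log(1-\eta(\tau_t))\le2\,\mathbb E_0\sum_t\eta(\tau_t).$$
Under $\mathbb P_0$, the expected number of episodes containing a bad pair is at most $2R_0$. These episodes contribute at most $R_0/(6n\Delta)$ to the right side.

By coupling with $\pi$, every policy visits $s$ or a bad pair with probability at least $m$. Its one-episode regrets in the two instances therefore sum to at least $m\Delta$.

Let $E$ be the event that the instance-0 regrets of $\pi_1,\dots,\pi_T$ sum to at least $Tm\Delta/2$. On $E^c$, their instance-1 regrets sum to at least that amount. The Bretagnolle–Huber inequality, $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}}$, gives
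$$R_0+R_1\ge\tfrac14Tm\Delta\,e^{-\mathrm{KL}}.\tag{5}$$

**Part 1.** Regret accumulates, so it suffices to consider the first $T=\lceil n/m\rceil$ episodes. Since $n\ge1$, we have $n\le Tm\le2n$.

Under any policy, a good trajectory is at most twice as likely as under the fair-coin policy. Hence $\mathrm{KL}\le4Tm/n+R_0/(6n\Delta)$. Either $R_0\ge n\Delta$, or $\mathrm{KL}\le9$ and (5) proves the claim.

**Part 2.** Outliers now occur only at pairs with $\rho^\pi(e)=0$. On a good trajectory, $\eta$ vanishes unless $(s,a')$ is visited, and it then depends only on the suffix starting there.

The fair-coin policy visits $(s,a')$ with probability $m/2$. By (4), its conditional expectation of $\eta$ given this visit is at most $2/n$. No other policy gives a good suffix a larger conditional probability. Under $\mathbb P_0$, the expected number of visits to $(s,a')$ is at most $R_0/\Delta$. Therefore
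$$\mathrm{KL}\le\frac{4R_0}{n\Delta}+\frac{R_0}{6n\Delta}\le\frac{5R_0}{n\Delta},$$
and (5) gives the first inequality. For $y=\max(R_0,R_1)/(n\Delta)$, it implies $Tm/n\le8ye^{5y}\le e^{13y}-1$. This is the second inequality. ∎

### A.4 Consequences

**Proof of Corollary 4.2.** The upper bounds follow from Theorem 5.1, since $\kappa_r(s)\le H^{1/r}$ and $\Delta_{\min}\le2H$.

For the lower bounds, apply part 2 at the root of the two-corridor kernel. There $m=1$ and $n\Delta\ge16^{-q}H^{q/r}\Delta^{1-q}$. At $T=\lceil n^2\rceil$, one of the two regrets is at least $\frac1{26}n\Delta\log T$.

Let $\Delta\to0$. In both instances, $\omega_\Delta=(1+o(1))\Delta^{1-q}$. Since $q>2$, we also have $\Delta^{-1}\log^2T=o(\Delta^{1-q})$. Thus $K\ge16^{-q}H^{q/r}/26$. ∎

**Proof of Corollary 4.3.** Use the same instances with $r=1$, and substitute the assumed bound on $R_0$ into the first inequality of part 2. ∎

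**The term containing $C_{\rm sb}$.** Use part 1 with $T=\lceil n/m\rceil$, and fix $\Delta'\in[\Delta,1/8]$. If $N_{\rm bad}$ is the expected number of bad actions, then $s$ is visited at most $2n+N_{\rm bad}$ times in expectation. The regret is at least $N_{\rm bad}/4$.

Both instances therefore satisfy the self-bounding constraint with gap $\Delta'$ in place of $\Delta$, gap $1/8$ on bad pairs, and $C_{\rm sb}=2n\Delta'$. Since $\Delta=\kappa n^{-1/q}/8$, the lower bound becomes $c\,\kappa_r(s)(C_{\rm sb}/\Delta')^{1/\alpha}$. Up to a logarithm, this is the contribution of that pair to $C_{\rm sb}^{1/\alpha}W^{1/q}$.

## Appendix B: Proof of the BoBW Guarantee

### B.1 Proof of Lemma 5.0

Generate an episode as follows. At every state other than $s$, independently draw one action from the policy. At $s$, draw two independent actions. Let $\mathcal G$ denote all these draws. A fair coin then selects which action is used at $s$. No state is visited twice, so the trajectory has the correct law.

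Define
$$\zeta'=\mathbf 1\{s\text{ visited}\}\big(\mathbf 1\{\text{used action}=a\}-\mathbf 1\{\text{unused action}=a\}\big).$$
The unused action is independent of $\tau$, so $\mathbb E[\zeta'\mid\tau]=\zeta$. With $X_h=\mathbb E[\zeta'\mid\mathcal G,e_h]$, it follows that $z_{s,a}(e_h)=\mathbb E[X_h\mid e_h]$.

Let $m_{\mathcal G}$ be the probability of reaching $s$ given $\mathcal G$. The vector $X$ vanishes unless $m_{\mathcal G}>0$ and exactly one of the two actions equals $a$. In that case, $\mathcal G$ defines a switch with $\pi'(s)=a$. Its two trajectory laws agree on trajectories that avoid $s$, so $X_h=w(e_h)$. Thus
$$\mathbb E[\|X\|_r^\alpha\mid\mathcal G]\le m_{\mathcal G}\,\kappa_r(s)^\alpha.$$
The variable $m_{\mathcal G}$ has mean $\rho^\pi(s)$ and is independent of the two actions at $s$. Hence $\mathbb E\|X\|_r^\alpha\le2p(1-p)\rho^\pi(s)\kappa_r(s)^\alpha$. Apply Lemma 4.4. ∎

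### B.2 Confidence Sets

For $j$ samples on at most $S$ points, the method of types gives $\Pr(\mathrm{KL}(\text{empirical}\|\text{true})>x)\le(j+1)^Se^{-jx}$. Since $D_{\rm H}^2\le\mathrm{KL}$, a union bound shows that $P\in\mathcal P_t$ for all $t$ with probability at least $1-1/T$.

Let $T'\le T$ be the last episode before this inclusion first fails, with $T'=T$ if it never fails. The event $\{t\le T'\}$ belongs to $\mathcal F_{t-1}$. Later episodes contribute at most $2H$ to the expected regret. **From now on, sums over episodes run to $T'$.**

If $D_{\rm H}^2(\mu,\nu)\le\epsilon$, then
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le2\sqrt{\epsilon\,\mathbb E_\nu f^2}+\epsilon\|f\|_\infty,\tag{6}$$
$$\mathbb E_\mu f\le2\,\mathbb E_\nu f+2\epsilon\|f\|_\infty\qquad(f\ge0).\tag{7}$$
Both follow from $\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2$.

Fix $P'\in\mathcal P_t$, and use primes for quantities under $(P',\pi_t)$. Pass between $P'$ and $\hat P_t$ one layer at a time, with $\hat P_t$ on the earlier layers. The change at layer $h$ has squared Hellinger distance at most $\hat{\mathbb E}c_t(e_h)$. By the triangle inequality, the two trajectory laws satisfy
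$$D_{\rm H}^2\le H\langle\hat\rho,c_t\rangle=\epsilon.$$
Exchanging the kernels also gives $D_{\rm H}^2\le H\langle\rho',c_t\rangle$. Applying (6) and (7) to $\mathbf 1\{s\text{ visited}\}$ and $\zeta^2$ yields
$$\rho'(s)\le2\bar x,\qquad g'\le2\bar g,\qquad \bar g\le2g'+3\delta,\qquad |g'-\bar g|\le4\sqrt{\delta\bar g}.\tag{8}$$

Now take $P'=P$. Apply (7) to $f=\sum_hc_t(e_h)\le2H$, using the second Hellinger bound. This gives $\epsilon_t\le6H^3\langle\rho^{\pi_t},c_t\rangle$. Over the successive visits to one pair, the values $c_t(e)$ sum to at most $2+\iota(1+\log T)$. Therefore
$$D:=\mathbb E\sum_t\delta_t\le CH^7S^2A\log^2T.\tag{9}$$
If $P$ is known, then $D\le1/T$.

### B.3 Bias and Moments of the Estimator

Let $\mathrm{Adv}_t(s,a)=Q^{\pi_t}(s,a)-V^{\pi_t}(s)$ under $P$ and $\mu_t$.

**Lemma B.1.** For $t\le T'$ and every $(s,a)$,
$$k_t(s)\le300\,\kappa_r(s)^\alpha,\qquad |\mathbb E_t\widetilde Y_t-\mathrm{Adv}_t|\le d_t,\qquad \mathbb E_t\widetilde Y_t^2/M_t\le d_t.$$

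*Proof.* Condition on $\mathcal F_{t-1}$ and drop the indices. Note that $|\zeta|,|z|,|\hat z|\le1$.

**Error in the weights.** Let $f=(\hat z(e_h)-\zeta)\,\mathrm{sgn}(\hat z(e_h)-z(e_h))$. Then $\hat{\mathbb E}f=0$, $\hat{\mathbb E}f^2\le\hat g$ and $|f|\le2$. By (6),
$$\mathbb E|\hat z(e_h)-z(e_h)|=\mathbb Ef\le4\sqrt{\epsilon\bar g}.\tag{10}$$
Since $\|(\hat z-z)(\tau)\|_1\le2H$ and $H^4\epsilon\le\bar g$,
$$\mathbb E\|(\hat z-z)(\tau)\|_r^\alpha\le8H^2\sqrt{\epsilon\bar g}\le8\bar g.$$
Lemma 5.0 and (8) now give $\mathbb E\|\hat z(\tau)\|_r^\alpha\le144\kappa_r(s)^\alpha\bar g$. Apply (7) in both directions to $\|\hat z(\tau)\|_r^\alpha\le H^2$. One direction proves the bound on $k$. The other gives
$$\mathbb E\|\hat z(\tau)\|_r^\alpha\le2k\bar g.\tag{11}$$

**Bias before clipping.** By the definition of $z$,
$$\mathbb E\sum_hz(e_h)\mu(e_h)=\mathbb E\Big[\zeta\sum_h\mu(e_h)\Big]=\rho(s)\,p\,\mathrm{Adv}.$$
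By (10), $\mathbb EY$ differs from $(g/\bar g)\mathrm{Adv}$ by at most $4H(1-p)\sqrt{\epsilon/\bar g}$. Since $|\mathrm{Adv}|\le2H(1-p)$, (8) gives
$$|\mathbb EY-\mathrm{Adv}|\le12H(1-p)\sqrt{\delta/\bar g}.\tag{12}$$

**Moments.** We claim that $Y=Y'+Y''$, where
$$\mathbb E|Y'|^\alpha\le16k(1-p)^\alpha\bar g^{1-\alpha},\qquad \mathbb E|Y''|^2\le2\chi H^2(1-p)^2/\bar g.\tag{13}$$
For $r=1$, take $Y''=0$. Condition on $\tau$, apply Minkowski's inequality, and use (11).

For $r=\alpha$, define $Y'$ and $Y''$ by replacing $\ell$ with $\ell-\mu$ and $\mu$, respectively. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_h|^\alpha\le2\sum\mathbb E|X_h|^\alpha$ for independent centered variables. Apply it given $\tau$, and use $\mathbb E|\ell(e)-\mu(e)|^\alpha\le4$ and (11). This bounds $Y'$. For $Y''$, use Cauchy–Schwarz, $|\mu|\le1$, and $\mathbb E\hat z(e_h)^2\le2\bar g$, which follows from (7).

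**Clipping.** Let $\phi(y)=\min\{|y|,y^2/M\}$. Both $|Y-\widetilde Y|$ and $\widetilde Y^2/M$ are at most $\phi(Y)$. Moreover,
$$\phi(Y)\le4\phi(Y')+4\phi(Y'')\le4M^{1-\alpha}|Y'|^\alpha+4|Y''|^2/M.$$
Combine this with (12) and (13), and compare with (1). ∎

### B.4 Existence and Local Regret

Every quantity in Line 1 is continuous in the candidate policy. Indeed, $\delta\ge T^{-2}$, and (1) involves $M$ only through $1/M$. The expectation defining $k$ is a finite sum of trajectory probabilities times bounded factors. Each factor is continuous wherever its trajectory has positive probability.

The objective is strictly convex, so its minimizer is unique and continuous in the candidate. Brouwer's theorem gives a fixed point, and we take the lexicographically first. Its entries are positive because $\Psi$ has infinite slope at the boundary.

**Lemma B.2.** Fix a state, and write $\mathbf p_t=\pi_t(\cdot|s)$. On every sample path and for every action $a^\star$,
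$$\sum_t\langle\mathbf p_t-\mathbf 1_{a^\star},\widetilde Y_t-B_t\rangle\le2A+\sum_t\Big[(\beta_t-\beta_{t-1})\Psi(\mathbf p_t)+\sum_a\frac{p_{t,a}\widetilde Y_t(a)^2}{M_t(a)}\Big].$$

*Proof.* Let $\mathcal D$ be the Bregman divergence of $x\mapsto-\alpha x^{1/\alpha}$. For $|y|\le M$, consider
$$J(y)=\max_{x\ge0}\{(p-x)y-\beta\mathcal D(x,p)\}.$$
The maximizer is $x=p(1+\vartheta)^{-q}$, where $\vartheta=yp^{1/q}/\beta$ satisfies $|\vartheta|\le1/(2q)$. We have $J(0)=0$ and $J'(y)=p-x$. Since $(1-\frac1{2q})^{-q-1}\le8/3$, it follows that $|J'(y)|\le\frac83pq|\vartheta|$. Integration gives $J(y)\le py^2/M$.

Let $F_t$ be the objective in Line 1. Put $\Phi_t=\min_{\mathbf p}\{F_t(\mathbf p)+\langle\mathbf p,\widetilde Y_t\rangle\}$ and $\Phi_0=-\max\Psi\ge-2A$. The optimality of $\mathbf p_t$ and the bound on $J$ give
$$\Phi_t\ge F_t(\mathbf p_t)+\langle\mathbf p_t,\widetilde Y_t\rangle-\sum_ap_{t,a}\widetilde Y_t(a)^2/M_t(a).$$
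By definition,
$$F_t(\mathbf p_t)\ge\Phi_{t-1}-\langle\mathbf p_t,B_t\rangle-(\beta_t-\beta_{t-1})\Psi(\mathbf p_t).$$
Sum these inequalities. Since $\Psi$ vanishes at vertices, $\Phi_{T'}\le\sum_t(\widetilde Y_t-B_t)(a^\star)$, which proves the claim. ∎

### B.5 Proof of Theorem 5.1

**Reduction to the bonuses.** Write $\rho^\star=\rho^{\pi^\star}$. By the performance difference identity, the regret in episode $t$ is
$$\sum_s\rho^\star(s)\langle\pi_t(\cdot|s)-\mathbf 1_{\pi^\star(s)},\mathrm{Adv}_t(s,\cdot)\rangle.$$
Replace $\mathrm{Adv}_t$ by $\widetilde Y_t$ using Lemma B.1, and apply Lemma B.2. The bounds on the bias, stability and penalty terms add up to $b_t(s,\pi^\star(s))$. Thus
$$\mathrm{Reg}_T(\pi^\star)\le2H(A+1)+\mathbb E\sum_t\sum_s\rho^\star(s)\big[b_t(s,\pi^\star(s))+B_t(s)-B_t(s,\pi^\star(s))\big].$$
Since $P\in\mathcal P_t$, we have $B_t(s,a)\ge b_t(s,a)+\sum_{s'}P(s'|s,a)B_t(s')$. The sum over states then telescopes across layers, giving
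$$\mathrm{Reg}_T(\pi^\star)\le2H(A+1)+\mathbb E\sum_tB_t(s_1).\tag{14}$$

**Cost of one episode.** The maximizing rows in the definition of $B_t$ form a kernel $P'\in\mathcal P_t$. For this kernel,
$$B_t(s_1)=3\langle\rho',d_t\rangle+\sum_s\rho'(s)(\beta_t(s)-\beta_{t-1}(s))\Psi(\pi_t(\cdot|s)).$$
Put $\gamma_t(s)=k_t\bar x_t^{1-\alpha}/\beta_t^\alpha$. We use (8) and the elementary relations
$$p(1-p)\le\bar g/\bar x,\qquad (2q)^{\alpha-1}\le4,\qquad 2-\alpha+\frac{\alpha-1}{q}=\frac1\alpha.$$
Multiply the three bracketed terms of (1) by $\rho'(s)p$, and use $\rho'(s)p(1-p)\le2\bar g$. The first becomes at most
$$8k\,\bar g^{2-\alpha}[p(1-p)]^{(\alpha-1)/q}\beta^{1-\alpha}\le8(k\bar g)^{1/\alpha}\gamma^{1/q}.$$
Since $k\ge1$, the second becomes at most
$$4\chi qH^2[p(1-p)]^{1/q}/\beta\le4\chi qH^2\bar g^{1/q}\gamma^{1/\alpha}.$$
The third becomes at most $2H\sqrt{\delta\bar g}$.

For the penalty, we have $\beta_t-\beta_{t-1}\le k\bar x^{1-\alpha}\beta_t^{1-\alpha}$ and
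$$\Psi(\mathbf p)=\alpha\sum_ap_a^{1/\alpha}(1-p_a^{1/q})\le2\sum_a[p_a(1-p_a)]^{1/\alpha}.$$
With $\rho'(s)\le2\bar x$, its contribution at $s$ is at most $4\sum_a(k\bar g)^{1/\alpha}\gamma^{1/q}$.

**Summing over episodes.** Let $L=\log T$. Lemma B.1 gives $k_t\le300H^2$, and $\bar x_t\ge T^{-2}$. Hence
$$\sum_t\gamma_t(s)=\sum_t\frac{\beta_t^\alpha-\beta_{t-1}^\alpha}{\beta_t^\alpha}\le\log\beta_{T'}^\alpha\le CL.$$
Write $G(s,a)=\mathbb E\sum_t\bar g_t(s,a)$. Hölder's inequality and $k_t(s)\le300\kappa_r(s)^\alpha$ turn (14) into
$$\mathrm{Reg}_T(\pi^\star)\le2H(A+1)+C\sum_{s,a}\Big[\kappa_r(s)G^{1/\alpha}L^{1/q}+\chi qH^2G^{1/q}L^{1/\alpha}+H\sqrt{GD}\Big].\tag{15}$$
By (8) and $g=\rho(s)p(1-p)$,
$$G(s,a)\le2N(s,a)+3D,\qquad G(s,\pi^\star(s))\le2\sum_{a\ne\pi^\star(s)}N(s,a)+3D.$$
Substitute these bounds into (15). Use (9), the subadditivity of $x^{1/\alpha}$, and $G^{1/q}L^{1/\alpha}\le\sqrt{GL}+L$. This proves (2).

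If $P$ is known and $r=1$, then $\chi=0$ and $GD\le5$. The term $\sqrt{N_\star\Lambda}$ therefore disappears.

**Adversarial bound.** Since $\sum_{s,a}N(s,a)=HT$, Hölder's inequality gives $\sum_{s,a}N(s,a)^{1/\alpha}\le(HT)^{1/\alpha}(SA)^{1/q}$. Insert this into (2).

**Self-bounding bound.** Write $R=\mathrm{Reg}_T(\pi^\star)$. We may assume $R\ge0$. The constraint bounds $\sum\Delta N$ by $R+C_{\rm sb}$. Hölder's inequality in (2) yields
$$R\le(R+C_{\rm sb})^{1/\alpha}W^{1/q}+\sqrt{(R+C_{\rm sb})U}+U.$$
Split both powers by subadditivity, and use
$$R^{1/\alpha}W^{1/q}\le R/4+4^{q-1}W,\qquad \sqrt{RU}\le R/4+U.$$
Rearranging and enlarging the universal constant inside $W$ completes the proof. ∎
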